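# Standard Digital PI Current Control of Non-salient PMSMs is Not Globally Stable under Fast Sampling, but One Rotation Makes It So

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, a PI current controller with sufficient proportional gain globally stabilizes a permanent magnet synchronous motor. This note asks whether the property survives when the measurements are sampled, the command is delayed and the phase voltages are held. For non-salient motors with viscous friction, constant load and no voltage limit, it does not. For any fixed positive gains, any delay of a whole number of samples and any rational angle-advance coefficient, the standard implementation has a large periodic orbit at every sufficiently small sampling period. The orbit comes from a pendulum motion of the rotor whose current samples add up to zero. We then show that it suffices to rotate the input of the integrator by a measured angle increment. With this change the exact sampled-data loop is globally exponentially stable, under the continuous-time gain condition, for all sufficiently small sampling periods.

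## 1 Introduction

Ortega, Monshizadeh, Monshizadeh, Bazylev and Pyrkin [10] proved that PI current control makes the operating point of a permanent magnet synchronous motor (PMSM) with viscous friction globally asymptotically stable (GAS). Their argument connects two passive systems in the frame of the rotor. In a drive, however, the inverter holds the voltage constant in the frame of the *stator*, while the rotor keeps turning. The integrator therefore acts in one frame and reads the result in another. The angle between the two depends on the speed, so it is not uniformly small, however fast the sampling. Does global stability survive this mismatch?

We answer the question for non-salient motors with constant load and no voltage limit. Proposition 1 shows that the standard digital PI, with fixed gains and delay, has periodic orbits for all small sampling periods. The usual delay compensation, with any rational coefficient, does not remove them. Proposition 2 shows that global exponential stability holds for all small sampling periods if each current error is integrated in the frame that produced the last applied voltage. The gain condition is the continuous-time one, and the change needs neither motor parameters nor a speed measurement.

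The global results closest to ours are in continuous time. For non-salient machines, Verrelli and Tomei [14] extended [10] to a scheme with an outer PI action, and Prévost *et al.* [11] obtained the less conservative gain bound that we use below. General theorems on emulation give semiglobal practical conclusions [6], in which the admissible sampling period depends on the size of the initial conditions. In the drives literature, the rotation during the delay is compensated by an angle advance [1] or by direct discrete-time design [4,5]. These regulators also contain rotation factors, but their analysis is linear, with the speed frozen. Redefining the output to recover passivity under sampling is an established idea [7]. Moreschini *et al.* [8] used it to prove global stability of a discrete PID for the midpoint discretization of a power converter. We know of no earlier global result, positive or negative, for digital PI current control of the exact nonlinear PMSM.

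The PMSM equations are related to the Lorenz system [3], and our negative result borrows from Robbins [12] the idea of perturbing an integrable large-amplitude limit. The mechanism that sustains the orbits is different, since it is created by the sample and hold.

Section 2 gives the models and Section 3 the two controllers. Sections 4 and 5 prepare the negative and the positive result, respectively. Both are proved in Section 6, and Section 7 lists open questions.

**Notation.** We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\jmath$ and inner product $\langle a,b\rangle:=\operatorname{Re}(\bar ab)$. For a real $2\times2$ matrix, $K_I>0$ means symmetric and positive definite. The Jacobi functions with parameter $m\in(0,1)$ are $\operatorname{sn},\operatorname{cn},\operatorname{dn}$, and $\mathsf K(m),\mathsf E(m)$ are the complete elliptic integrals. For their standard properties see [9, Ch. 22].

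## 2 Motor Models

### 2.1 Standard $dq$ model

With $L_d=L_q=L$, $i:=i_d+\jmath i_q$ and $v:=v_d+\jmath v_q$, the model of [10] reads

$$
\begin{aligned}
L\frac{di}{dt}&=-(R_s+\jmath\omega L)i-\jmath\omega\Phi+v,\\
J\dot\omega&=-R_m\omega+n_p\Phi\operatorname{Im}i-\tau_L,\qquad \dot\theta=\omega .
\end{aligned}\tag{1}
$$

Here $\theta$ is the electrical angle, the parameters $L,R_s,\Phi,J,R_m,n_p$ are positive, and the load $\tau_L$ is constant. Given a desired speed $\omega^\star$, define

$$
i^\star:=\jmath\,\frac{\tau_L+R_m\omega^\star}{n_p\Phi},\qquad \psi:=\Phi+Li^\star,
$$

$$
k_p^{\min}:=\frac{n_p\Phi\,(|\psi|-\Phi)}{2R_m}-R_s. \tag{2}
$$

The inequality $k_p>k_p^{\min}$ is the continuous-time GAS condition of [11, Theorem 1]. Since $|\psi|-\Phi\le L^2|i^\star|^2/(2\Phi)$, it is implied by the condition for non-salient motors in [10, Proposition 1].

### 2.2 Sampled-data model

Let $h>0$ be the sampling period. A subscript $k$ on a signal denotes its value at $t_k:=kh$. At this instant the controller computes a command $u_k\in\mathbb C$ and converts it to the stator frame with an angle $\phi_k$. After a delay of $d\in\{0,1,2,\dots\}$ periods, the inverter holds the result for one period:

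$$
e^{\jmath\theta(t)}v(t)=e^{\jmath\phi_{k-d}}u_{k-d},\qquad t\in[t_k,t_{k+1}). \tag{3}
$$

The motor (1) is not discretized. By its energy balance, its solutions exist on every sampling interval.

## 3 Problem Formulation

As in the first scenario of [10], the reference $i^\star$ is known. The command is

$$
u_k=-k_py_k-K_Iz_k,\qquad y_k:=i_k-i^\star, \tag{4}
$$

with $k_p\in\mathbb R$ and $K_I>0$. We put $r:=R_s+k_p$ and compare two implementations.

**S1. Standard PI**, with angle-advance coefficient $\alpha\in\mathbb R$:

$$
z_k=z_{k-1}+hy_k,\qquad \phi_k=\theta_k+\alpha h\omega_k. \tag{5}
$$

Plain emulation is $\alpha=0$. The usual delay compensation is $\alpha=d+\frac12$, cf. [1].

**S2. Rotated PI:**

$$
z_k=z_{k-1}+h\,e^{\jmath(\theta_k-\theta_{k-d-1})}y_k,\qquad \phi_k=\theta_k. \tag{6}
$$

In both cases the closed loop is a time-invariant map of the state

$$
\xi_k:=\Big(i_k,\ \omega_k,\ z_k,\ \big(u_{k-l},\,e^{\jmath(\phi_{k-l}-\theta_k)}\big)_{l=1}^d\Big).
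$$

The initial state is arbitrary, including the stored commands and angles. A *steady state* is a fixed point of this map. Because of (3), it may have a ripple between samples. The problem is to decide whether, for small $h$, there is a steady state that is GAS.

## 4 Pendulum Analysis

This section concerns S1.

### 4.1 Scaled model

Let $s:=t/h$, denote $d/ds$ by a prime, and set $c:=n_p\Phi/J$. Define

$$
x:=ch^2i,\quad X:=e^{\jmath\theta}x,\quad \nu:=h\omega,\quad U_k:=\frac{ch^3}{L}u_k,\quad Z_k:=-\frac{ch^3}{L}K_Iz_k,
$$

and $x^\star:=ch^2i^\star$. For $s\in[k,k+1)$, the closed loop becomes

$$
\begin{aligned}
X'&=V_k-h\frac{R_s}{L}X-\jmath h^2\frac{c\Phi}{L}\nu e^{\jmath\theta},\\
\nu'&=\operatorname{Im}x-h\frac{R_m}{J}\nu-h^2\frac{\tau_L}{J},\qquad \theta'=\nu,
\end{aligned}\tag{7}
$$

where

$$
\begin{aligned}
V_{k+d}&=e^{\jmath(\theta_k+\alpha\nu_k)}U_k,\\
U_k&=Z_k-h\frac{k_p}{L}(x_k-x^\star),\\
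Z_k&=Z_{k-1}-\frac{h^2}{L}K_I(x_k-x^\star).
\end{aligned}\tag{8}
$$

These equations are smooth in $h$, also at $h=0$. The functions $P:=\operatorname{Re}x-\nu^2/2$ and $Q:=|x|^2$ satisfy, on bounded sets,

$$
P'=\operatorname{Re}(e^{-\jmath\theta}V_k)+O(h),\qquad Q'=2\langle X,V_k\rangle+O(h). \tag{9}
$$

We call *free motion* a solution of (7) with $h=0$ and all $V_k=0$. Along it $X$, $P$ and $Q$ are constant. If $X=\kappa^2>0$, then $\theta''=-\kappa^2\sin\theta$, so the rotor swings like a pendulum in the field of a constant stator current.

Let $\Theta(\sigma,m):=2\arcsin(\sqrt m\operatorname{sn}\sigma)$. It is odd and $4\mathsf K$-periodic in $\sigma$, and

$$
\Theta_\sigma=2\sqrt m\operatorname{cn}\sigma,\qquad \Theta_{\sigma\sigma}=-\sin\Theta,\qquad \cos\Theta=2\operatorname{dn}^2\sigma-1. \tag{10}
$$

Fix an integer $N\ge 3$. To each $p=(T,m,\sigma)$ we associate the initial data

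$$
X_0=\kappa^2,\quad \theta_0=\Theta(\sigma,m),\quad \nu_0=\kappa\,\Theta_\sigma(\sigma,m),\qquad \kappa:=\frac{4\mathsf K(m)+T}{N}. \tag{11}
$$

The corresponding free motion is $\theta(s)=\Theta(\sigma+\kappa s,m)$, $x(s)=\kappa^2e^{-\jmath\theta(s)}$.

### 4.2 Swings with zero sampled mean

The integrator (5) returns to its initial value when the sampled errors add up to zero. Accordingly, define along the free motion

$$
G(p):=\Big(\operatorname{Im}(x_N-x_0),\ \operatorname{Re}\sum_{k=1}^Nx_k,\ \operatorname{Im}\sum_{k=1}^Nx_k\Big).
$$

**Lemma 1.** For $N=3$, and for every sufficiently large odd $N$, there is $m_N\in(0,1)$ such that $p_N:=(0,m_N,0)$ is a zero of $G$ with nonsingular Jacobian. Moreover, $m_3=27/32$, and $m_N$ converges, as $N\to\infty$, to the root of $2\mathsf E(m)=\mathsf K(m)$.

**Proof.** We have $G_1=-\kappa^2[\sin\Theta(\sigma+T,m)-\sin\Theta(\sigma,m)]$. At any point $(0,m,0)$ this vanishes, with gradient $(-2\kappa^2\sqrt m,0,0)$.

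Since $\Theta$ is odd and periodic, $G_3(0,m,0)=0$ for all $m$. Hence $\partial_mG_3=0$ at these points, while (10) gives

$$
\partial_\sigma G_3(0,m,0)=2\kappa^2\sqrt m\sum_{k=1}^N(\partial_\sigma^2\operatorname{cn})(4\mathsf Kk/N).
$$

The Fourier series of $\operatorname{cn}\sigma$ has the form $\sum_{n\ \mathrm{odd}}c_n\cos(n\pi\sigma/2\mathsf K)$, with positive and exponentially decreasing $c_n$. The sum over $k$ retains exactly the terms in which $N$ divides $n$. Such terms exist because $N$ is odd, so $\partial_\sigma G_3<0$.

Finally, $G_2(0,m,0)=N\kappa^2F_N(m)$, where

$$
F_N(m):=\frac1N\sum_{k=1}^N\cos\Theta\big(4\mathsf K(m)k/N,\,m\big).
$$

The Jacobian determinant at $(0,m,0)$ is $\partial_TG_1\,\partial_mG_2\,\partial_\sigma G_3$. It therefore suffices to find a simple zero of $F_N$.

The $F_N$ are Riemann sums of a smooth function. By (10), they converge to $2\mathsf E/\mathsf K-1$ in $C^1$ on compact subsets of $(0,1)$. The limit goes from $1$ to $-1$, and its derivative is negative because $d\mathsf E/dm<0<d\mathsf K/dm$. This proves the claims for large $N$.

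For $N=3$, let $\chi:=\operatorname{dn}(2\mathsf K/3)=\operatorname{dn}(4\mathsf K/3)$, so that $F_3=(4\chi^2-1)/3$. Put $a=b=2\mathsf K/3$ in the addition formula

$$
\operatorname{cn}(a+b)=\operatorname{cn}a\operatorname{cn}b-\operatorname{sn}a\operatorname{sn}b\operatorname{dn}(a+b).
$$

Since $\operatorname{cn}(4\mathsf K/3)=-\operatorname{cn}(2\mathsf K/3)$, this gives $\operatorname{cn}(2\mathsf K/3)=\chi/(1+\chi)$. Then $\operatorname{dn}^2=1-m\operatorname{sn}^2$ yields

$$
m=\frac{(1-\chi)(1+\chi)^3}{1+2\chi},\qquad \frac{dm}{d\chi}=-\frac{6\chi^2(1+\chi)^2}{(1+2\chi)^2}<0 .
$$

Thus $F_3$ has a simple zero at $\chi=1/2$, that is, at $m=27/32$. $\square$

### 4.3 Effect of the held voltage

Let $\kappa_N:=4\mathsf K(m_N)/N$, and let $\vartheta(s):=\Theta(\kappa_Ns,m_N)$, $s\in\mathbb R$, be the $N$-periodic swing of Lemma 1. Put

$$
\varphi_k:=\vartheta(k)+\alpha\vartheta'(k),\qquad g_k:=\int_k^{k+1}e^{-\jmath\vartheta(s)}ds .
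$$

The effect of a constant command on $P$ and $Q$ will be described by

$$
M:=\sum_{k=0}^{N-1}e^{\jmath\varphi_k}g_{k+d},\qquad S:=\sum_{k=0}^{N-1}e^{\jmath\varphi_k},
$$

$$
\Gamma:=N+2\sum_{k=0}^{N-1}\sum_{l=1}^d\cos\big(\vartheta(k)-\vartheta(k-l)\big).
$$

We also need the constant

$$
\mu:=\frac{4\sqrt6}{\pi}\,\mathsf K\Big(\frac{27}{32}\Big)\approx7.39 .
$$

**Lemma 2.**

(i) If $\alpha=0$, there is $N_0$, depending only on $d$, such that $M\neq0$ and $\Gamma>0$ for all odd $N\ge N_0$.

(ii) If $N=3$ and $\mu\alpha\notin\mathbb Z$, then $\operatorname{Im}(S\bar M)\ne0$ for every $d$.

**Proof.** (i) We have $|\vartheta'|\le2\kappa_N$ and $\kappa_N\to0$. Once $2\kappa_N(d+1)<\pi/2$, all the cosines appearing in $\operatorname{Re}M$ and $\Gamma$ are positive.

(ii) Let $a:=4\mathsf K/3=\kappa_3$. The previous proof gives $\operatorname{dn}a=1/2$, $\operatorname{cn}a=-1/3$ and $\operatorname{sn}a=2\sqrt2/3$. At $\sigma=0,a,2a$ we thus have

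$$
\Theta=0,\ \frac{2\pi}3,\ -\frac{2\pi}3,\qquad \Theta_\sigma=\frac{3\sqrt6}4,\ -\frac{\sqrt6}4,\ -\frac{\sqrt6}4 .
$$

By (10), $\kappa_3\operatorname{Im}g_k$ is the increment of $\Theta_\sigma$ over $[ka,(k+1)a]$. By symmetry, $\operatorname{Re}g_2=\operatorname{Re}g_0$. The addition formula for $\mathcal E(\sigma):=\int_0^\sigma\operatorname{dn}^2$ gives

$$
\kappa_3\operatorname{Re}(g_1-g_0)=2[\mathcal E(2a)-2\mathcal E(a)]=-2m_3\operatorname{sn}^2a\,\operatorname{sn}2a=\sqrt2 .
$$

Consequently,

$$
\kappa_3(g_k-\operatorname{Re}g_0)=-\jmath\sqrt6,\ \ \sqrt2,\ \ \jmath\sqrt6\qquad\text{for }k=0,1,2.
$$

Let $\beta:=\sqrt6\,\kappa_3\alpha=\pi\mu\alpha/3$. Up to a common factor of modulus one, which cancels in $S\bar M$, the numbers $e^{\jmath\varphi_k}$ are $e^{\jmath\beta},e^{2\pi\jmath/3},e^{-2\pi\jmath/3}$. Dropping this factor, we get $S=e^{\jmath\beta}-1$ and the following values.

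| $d \bmod 3$ | $\kappa_3(M-S\operatorname{Re}g_0)/\sqrt2$ | $\kappa_3\operatorname{Im}(S\bar M)/\sqrt2$ |
|---|---|---|
| $0$ | $1-\jmath\sqrt3\,e^{\jmath\beta}$ | $\sin\beta+\sqrt3(1-\cos\beta)$ |
| $1$ | $e^{\jmath\beta}-3$ | $-2\sin\beta$ |
| $2$ | $1+\jmath\sqrt3\,e^{\jmath\beta}$ | $\sin\beta-\sqrt3(1-\cos\beta)$ |

The entries of the last column vanish only at multiples of $\pi/3$. $\square$

## 5 Passivity Analysis

This section concerns S2, with $h$ small. The letter $C$ and the constants in $O(\cdot)$ may depend on the motor, the operating point, the gains and $d$. They never depend on $h$, on $k$ or on the solution.

### 5.1 Steady state and incremental model

**Lemma 3.** For all sufficiently small $h$, the loop S2 has a steady state $\xi^\circ$. Its command $u^\circ$ is $O(1)$, and its current and speed are $h$-periodic, with

$$
i^\circ(t_k)=i^\star,\qquad |i^\circ(t)-i^\star|+|\omega^\circ(t)-\omega^\star|\le Ch^2 .
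$$

**Proof.** Given $(u,\omega_0,\Omega)\in\mathbb C\times\mathbb R^2$, solve (1) from $(i,\omega,\theta)=(i^\star,\omega_0,0)$ with $v=e^{-\jmath(\theta+dh\Omega)}u$. This solution generates a steady state, with $z^\circ=-K_I^{-1}u$, if

$$
\frac{i(h)-i^\star}h=0,\qquad\frac{\omega(h)-\omega_0}h=0,\qquad\frac{\theta(h)}h=\Omega .
$$

These equations extend smoothly to $h=0$, where they reduce to the nonsingular affine system

$$
u=R_si^\star+\jmath\omega_0\psi,\qquad R_m(\omega_0-\omega^\star)=0,\qquad\omega_0=\Omega .
$$

The implicit function theorem gives existence and $u^\circ=O(1)$.

On $(0,h)$ the second derivative of $i^\circ$ is $O(1)$, and $i^\circ=i^\star$ at both ends. Hence $i^\circ-i^\star=O(h^2)$, and $J\dot\omega^\circ=-R_m(\omega^\circ-\omega^\star)+O(h^2)$. Evaluating this at the extrema of the periodic $C^1$ function $\omega^\circ$ gives the bound on the speed. $\square$

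For an arbitrary solution, let a tilde denote the deviation from this steady state, and put

$$
\eta:=e^{\jmath\theta}\,\tilde i=e^{\jmath\theta}(i-i^\circ),\qquad w:=\omega-\omega^\circ .
$$

Note that $\eta_k=e^{\jmath\theta_k}y_k$. On $[t_k,t_{k+1})$, subtracting the two copies of (1) gives

$$
\begin{aligned}
L\dot\eta&=e^{\jmath\theta_{k-d}}\tilde u_{k-d}+f,\qquad f:=-R_s\eta-\jmath we^{\jmath\theta}\psi+f_1,\\
J\dot w&=-R_mw+n_p\Phi\langle\tilde i,\jmath\rangle,
\end{aligned}\tag{12}
$$

where

$$
e^{-\jmath\theta}f_1=-\jmath wL(i^\circ-i^\star)+\big(e^{\jmath(\theta_{k-d}-\theta)}-e^{\jmath(\theta^\circ_{k-d}-\theta^\circ)}\big)u^\circ .
$$

Define

$$
a_k:=\max_{[t_k,t_{k+1}]}(|\eta|+|w|),\qquad\Delta_k:=\eta_{k+1}-\eta_k,
$$

and, for $k\ge d$,

$$
A_k:=\sum_{l=k-d}^ka_l,\qquad D_k:=\sum_{l=k-d}^k|\Delta_l|,\qquad\rho_k:=hA_k(D_k+hA_k).
$$

The two exponentials multiplying $u^\circ$ differ by at most $\int_{t_{k-d}}^t|w|$. Therefore

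$$
|f_1|\le ChA_k,\qquad|f|\le CA_k\qquad\text{on }[t_k,t_{k+1}),\quad k\ge d. \tag{13}
$$

These bounds do not require the angle increments to be small.

### 5.2 Dissipativity of the incremental model

We pair the input $\tilde u_{k-d}$ with the current error at the *end* of its hold interval, expressed in the frame in which that input was computed:

$$
\hat y_k:=e^{\jmath(\theta_{k+1}-\theta_{k-d})}y_{k+1}=e^{-\jmath\theta_{k-d}}\eta_{k+1}.
$$

The storage function is the incremental energy used in [10], with a weight on the mechanical part:

$$
H_k:=\frac L2|\eta_k|^2+\frac{J|\psi|}{2n_p\Phi}w_k^2 .
$$

**Lemma 4.** If $k_p>k_p^{\min}$, there is $\gamma>0$, independent of $h$, such that every solution satisfies, for $k\ge d$,

$$
H_{k+1}-H_k\le h\langle\hat y_k,\tilde u_{k-d}\rangle+hk_p|\hat y_k|^2-\gamma ha_k^2-\frac L2|\Delta_k|^2+C\rho_k .
$$

**Proof.** All integrals are over $[t_k,t_{k+1}]$. From (12),

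$$
L\Delta_k=he^{\jmath\theta_{k-d}}\tilde u_{k-d}+\int f . \tag{14}
$$

Eliminating the input between (12) and (14), and using (13), gives $\dot\eta=\Delta_k/h+O(A_k)$. Also $\dot w=O(a_k)$. Hence, on this interval,

$$
|\eta(t)-\eta_{k+1}|+|w(t)-w_{k+1}|\le|\Delta_k|+ChA_k. \tag{15}
$$

Taking the inner product of (14) with $\eta_{k+1}$ gives the identity

$$
\frac L2\big(|\eta_{k+1}|^2-|\eta_k|^2\big)=h\langle\hat y_k,\tilde u_{k-d}\rangle-\frac L2|\Delta_k|^2+\int\langle\eta_{k+1},f\rangle .
$$

By (13) and (15),

$$
\begin{aligned}
\int\langle\eta_{k+1},f\rangle&=-\int\big(R_s|\tilde i|^2+w\langle\tilde i,\jmath\psi\rangle\big)+O(\rho_k),\\
h|\hat y_k|^2&=\int|\tilde i|^2+O(\rho_k).
\end{aligned}
$$

Adding the increment of the mechanical part of $H$, computed from (12), we obtain

$$
H_{k+1}-H_k=h\langle\hat y_k,\tilde u_{k-d}\rangle+hk_p|\hat y_k|^2-\frac L2|\Delta_k|^2-\int\mathcal B(\tilde i,w)+O(\rho_k),
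$$

where

$$
\mathcal B(\tilde i,w):=r|\tilde i|^2+w\big\langle\tilde i,\jmath(\psi-|\psi|)\big\rangle+\frac{R_m|\psi|}{n_p\Phi}w^2 .
$$

Since $\operatorname{Re}\psi=\Phi$, we have $\big|\psi-|\psi|\big|^2=2|\psi|(|\psi|-\Phi)$. Thus $\mathcal B$ is positive definite exactly when $2rR_m>n_p\Phi(|\psi|-\Phi)$, which is $k_p>k_p^{\min}$. Choose $\gamma>0$ such that $\mathcal B\ge\gamma(|\tilde i|+|w|)^2$. By (15),

$$
(|\eta(t)|+|w(t)|)^2\ge a_k^2-Ca_k(|\Delta_k|+hA_k).
$$

It follows that $\int\mathcal B\ge\gamma ha_k^2-C\rho_k$. $\square$

### 5.3 Dissipativity of the rotated PI

**Lemma 5.** Let $H^c_k:=\frac12\langle\tilde z_k,K_I\tilde z_k\rangle$. Every solution satisfies, for $k\ge d$,

$$
H^c_{k+1}-H^c_k\le-h\langle\hat y_k,\tilde u_{k-d}\rangle-hk_p|\hat y_k|^2+C\rho_k .
$$

**Proof.** The update (6) is exactly $\tilde z_{k+1}=\tilde z_k+h\hat y_k$. Convexity gives

$$
H^c_{k+1}-H^c_k\le h\langle\hat y_k,K_I\tilde z_{k+1}\rangle .
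$$

By (4),

$$
K_I\tilde z_{k+1}=-\tilde u_{k-d}-k_p\hat y_k+k_p(\hat y_k-y_{k-d})+K_I(\tilde z_{k+1}-\tilde z_{k-d}).
$$

The claim follows from $|\hat y_k|\le A_k$, from $|\tilde z_{k+1}-\tilde z_{k-d}|\le hA_k$, and from $|\hat y_k-y_{k-d}|=|\eta_{k+1}-\eta_{k-d}|\le D_k$. $\square$

## 6 Main Results

### 6.1 Periodic orbits of the standard PI controller

**Proposition 1.** Consider the motor (1), (3) with the standard PI (4), (5). Fix $d\ge0$, $K_I>0$ and $k_p>-R_s$. Assume that $\alpha=0$ or $\mu\alpha\notin\mathbb Z$, which holds for every rational $\alpha$. If $\alpha\ne0$, let $N=3$. If $\alpha=0$, let $N$ be any odd integer with $N\ge N_0$.

There is $h_0>0$ such that, for every $h\in(0,h_0)$, the closed loop has an orbit with a least period of $N$ samples. On it, uniformly in $t$,

$$
|i(t)|=\frac{J\kappa_N^2}{n_p\Phi\,h^2}\,(1+o(1))\qquad\text{as }h\to0. \tag{16}
$$

In particular, no steady state is globally attractive for any $h\in(0,h_0)$.

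**Proof.** We first justify the claim about rational $\alpha$. By a theorem of Schneider [13], a nonzero period of a Weierstrass $\wp$-function with algebraic invariants, divided by $\pi$, is transcendental. For rational $m$, the number $2\mathsf K(m)$ is such a period, with roots $(2-m)/3$, $(2m-1)/3$ and $-(1+m)/3$. Hence $\mu$ is irrational.

*Step 1: periodicity conditions.* A solution of (7), (8) is determined by the data (11), the integrator state $Z_0$ and the pending voltages $V_0,\dots,V_{d-1}$. For $h>0$ these can be assigned freely, since $K_I$ is invertible. We look for data, with $p$ near $p_N$, such that

$$
\operatorname{Im}(x_N-x_0)=0,\qquad\sum_{k=1}^N(x_k-x^\star)=0, \tag{17a}
$$

$$
V_l=e^{-\jmath(\theta_N-\theta_0)}V_{N+l},\qquad0\le l<d, \tag{17b}
$$

$$
P_N=P_0, \tag{17c}
$$

$$
Q_N=Q_0. \tag{17d}
$$

The functions $(\operatorname{Im}x,P,Q)$ are local coordinates near $(x,\nu)=(\kappa_N^2,2\kappa_N\sqrt{m_N})$. Hence, for solutions close to the swing $\vartheta$, (17) implies $(x_N,\nu_N)=(x_0,\nu_0)$. Also, (17a) gives $Z_N=Z_0$, and (17b) says that the pending voltages repeat relative to the rotor. Then $x,\nu,Z,U$ are $N$-periodic, and so is $\xi_k$ for $k\ge d$.

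Introduce a small parameter $\epsilon$ by

$$
Z_0=\epsilon\zeta,\qquad V_l=\epsilon q_l\ \ (0\le l<d),\qquad h=\begin{cases}\epsilon,&\alpha\ne0,\\ \epsilon^2,&\alpha=0.\end{cases}
$$

On $[0,N+d]$ the solution depends smoothly on $(p,\zeta,q,\epsilon)$. At $\epsilon=0$ it is a free motion, whatever $\zeta$ and $q$ are, and (17b)–(17d) hold identically. We divide these three conditions by $\epsilon$, which leaves them smooth. At $\epsilon=0$, condition (17a) becomes $G(p)=0$. It involves only $p$, and by Lemma 1 it has the nondegenerate solution $p_N$.

*Step 2: the case $\alpha\neq0$.* At $\epsilon=0$ and $p=p_N$, the limit of $V_k/\epsilon$ is

$$
e^{\jmath\varphi_{k-d}}\Big(\zeta-\frac{k_p}L\kappa_N^2e^{-\jmath\vartheta(k-d)}\Big),\qquad k\ge d.
$$

Condition (17b) is then an affine system in $q$ with unit triangular matrix. Its solution extends this periodic formula to $0\le k<d$. Substituting in (9), conditions (17c) and (17d) become

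$$
\operatorname{Re}(M\zeta)=b_1,\qquad2\kappa_N^2\operatorname{Re}(S\zeta)=b_2,
$$

with real $b_1,b_2$ independent of $\zeta$. By Lemma 2(ii), this real linear system is nonsingular.

The full system therefore has a solution at $\epsilon=0$, at which its Jacobian with respect to $(p,q,\zeta)$ is block triangular and nonsingular. The implicit function theorem solves (17) for all small $\epsilon$.

*Step 3: the case $\alpha=0$.* Now $S=0$, and (17d) must be examined at second order. Write $\zeta=(\zeta_1+\jmath\zeta_2)\bar M/|M|$, with $\zeta_1,\zeta_2$ real. Using Lemma 2(i), fix $B>0$ such that $\Gamma B^2>2N\kappa_N^4r/L$.

At $\epsilon=0$ and $p=p_N$, condition (17b) gives $q_l=e^{\jmath\vartheta(l-d)}\zeta$. Condition (17c) then becomes $|M|\zeta_1=0$. So, for each $\zeta_2\in[0,B]$, conditions (17a)–(17c) have a nondegenerate solution $(p,q,\zeta_1)$. By the implicit function theorem and compactness, this solution persists for small $\epsilon$, is continuous in $\zeta_2$, and moves by $O(\epsilon)$. Along it, uniformly in $\zeta_2\in[0,B]$,

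$$
\begin{aligned}
V_k&=\epsilon e^{\jmath\vartheta(k-d)}\zeta+O(\epsilon^2),\\
U_k&=\epsilon\zeta-\epsilon^2\frac{k_p}Lx_k+O(\epsilon^4),\\
X_{k+1}&=X_k+V_k-\epsilon^2\frac{R_s}LX_k+O(\epsilon^3),
\end{aligned}\tag{18}
$$

with $|\zeta|=\zeta_2+O(\epsilon)$ and $|X_k|=\kappa_N^2+O(\epsilon)$.

It remains to make $\delta:=Q_N-Q_0$ vanish. By (18),

$$
\delta=2\sum_{k=0}^{N-1}\langle X_k,V_k\rangle+N\epsilon^2\Big(\zeta_2^2-\frac{2R_s}L\kappa_N^4\Big)+O(\epsilon^3). \tag{19}
$$

The local coordinates of Step 1 give $(x_N,\nu_N)=(x_0,\nu_0)+O(|\delta|)$. By (17b) and Lipschitz dependence on initial conditions,

$$
e^{-\jmath(\theta_N-\theta_0)}X_{N+l}=X_l+O(|\delta|),\qquad0\le l<d .
$$

Hence the sum in (19) can be shifted to $k=d,\dots,N+d-1$, with an error $O(\epsilon|\delta|)$.

For the shifted terms, use $V_{k+d}=e^{\jmath\theta_k}U_k$ and $X_{k+d}=X_k+\sum_{l=1}^dV_{k+d-l}+O(\epsilon^2)$ to get

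$$
\langle X_{k+d},V_{k+d}\rangle=\langle x_k,U_k\rangle+\epsilon^2\zeta_2^2\sum_{l=1}^d\cos\big(\vartheta(k)-\vartheta(k-l)\big)+O(\epsilon^3).
$$

By (17a), $\sum_{k=0}^{N-1}x_k=Nx^\star+x_0-x_N=O(\epsilon^4+|\delta|)$. So (18) gives

$$
\sum_{k=0}^{N-1}\langle x_k,U_k\rangle=-N\epsilon^2\frac{k_p}L\kappa_N^4+O(\epsilon^3+\epsilon|\delta|).
$$

Substituting in (19), we arrive at

$$
\delta=\epsilon^2\Big(\Gamma\zeta_2^2-\frac{2Nr}L\kappa_N^4\Big)+O(\epsilon^3+\epsilon|\delta|). \tag{20}
$$

Thus $\delta=O(\epsilon^2)$, and the remainder in (20) is $O(\epsilon^3)$. Since $r>0$, for small $\epsilon>0$ we have $\delta<0$ at $\zeta_2=0$ and $\delta>0$ at $\zeta_2=B$. By continuity, $\delta$ has a zero, which solves (17).

*Step 4: conclusion.* In both cases the scaled orbit converges to the swing $\vartheta$ as $h\to0$, which gives (16). The $N$ samples of $(x,\nu)$ along that swing are distinct, so the least period is $N$. $\square$

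**Remark 1.** For $\alpha=0$, different $N$ give different orbits, so the number of periodic orbits tends to infinity as $h\to0$. To leading order, the points $z_k$ form a closed equilateral polygon. For large $N$ its shape approaches Euler's figure-eight elastica, the closed curve whose tangent angle swings like a pendulum.

**Remark 2.** Replacing the integrator in (5) by the forward Euler or the trapezoidal rule only adds a smooth $O(h^2)$ term to $U_k$ in (8). The proposition and its proof are unchanged.

**Remark 3.** Proposition 1 concerns the global behaviour of the model and makes no claim about the stability of the orbits. They recede to infinity as $h\to0$, in agreement with the semiglobal results of [6]. With the values of $J,n_p,\Phi$ listed in [10], $h=100\,\mu$s and $N=3$, the leading term of (16) is about $5\times10^5$ A, far beyond the ratings of that machine.

### 6.2 Global exponential stability of the rotated PI controller

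**Proposition 2.** Consider the motor (1), (3) with the rotated PI (4), (6). Fix $d\ge0$, $K_I>0$ and $k_p>k_p^{\min}$, with $k_p^{\min}$ given by (2).

There is $h^\star>0$ such that, for every $h\in(0,h^\star)$, the steady state of Lemma 3 is globally exponentially stable. That is, there are $C_h>0$ and $\lambda_h\in(0,1)$ such that, for all initial states,

$$
|\xi_k-\xi^\circ|+\max_{[t_k,t_{k+1}]}\big(|i-i^\circ|+|\omega-\omega^\circ|\big)\le C_h\lambda_h^k\,|\xi_0-\xi^\circ| .
$$

In particular, $i(t_k)\to i^\star$ and $\limsup_{t\to\infty}|\omega(t)-\omega^\star|\le Ch^2$.

**Proof.** Below, $C_h$ denotes constants that may depend on $h$, but not on the solution.

*Step 1: comparison of $a_k$ with $\tilde\xi_k$.* On $[t_k,t_{k+1})$, the two exponentials multiplying $u^\circ$ in $f_1$ differ by at most $|\tilde\xi_k|+\int_{t_k}^t|w|$. Moreover, $|\tilde u_{k-d}|\le C|\tilde\xi_k|$. Gronwall's inequality applied to (12) gives $a_k\le C|\tilde\xi_k|$. In one step, the deviations of $z$ and of the stored angle factors grow by at most $ha_k$. Hence

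$$
a_k+|\tilde\xi_{k+1}|\le C|\tilde\xi_k|,\qquad k\ge0. \tag{21}
$$

Conversely, let $k\ge d$. From (13), (14) and $|\Delta_k|\le2a_k$ we get $h|\tilde u_{k-d}|\le CA_k$. Then (4) gives $|\tilde z_{k-d}|\le C_hA_k$. By (6) and (4), a bound of the same form holds for $\tilde z_l$ and $\tilde u_l$, $k-d\le l\le k$. The stored angle factors deviate by at most $hA_k$. Therefore

$$
|\tilde\xi_k|\le C_hA_k,\qquad k\ge d. \tag{22}
$$

*Step 2: square summability.* Let $W_k:=H_k+H_k^c\ge0$. Adding Lemmas 4 and 5 cancels the supply terms. Young's inequality applied to $\rho_k$ then gives, for $k\ge d$,

$$
W_{k+1}-W_k\le-\gamma ha_k^2-\frac L2|\Delta_k|^2+\frac L{2(d+1)^2}D_k^2+C_1h^2A_k^2, \tag{23}
$$

with $C_1>0$ independent of $h$. By the Cauchy–Schwarz inequality,

$$
\sum_{k=d}^nD_k^2\le(d+1)^2\sum_{k=0}^n|\Delta_k|^2,\qquad\sum_{k=d}^nA_k^2\le(d+1)^2\sum_{k=0}^na_k^2 .
$$

Take $h^\star$ small enough for Section 5 to apply, and such that $C_1(d+1)^2h^\star\le\gamma/2$. Summing (23) from $d$ to $n$ yields

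$$
\frac{\gamma h}2\sum_{k=0}^na_k^2\le W_d+\sum_{k=0}^{d-1}\Big(\gamma ha_k^2+\frac L2|\Delta_k|^2\Big)\le C|\tilde\xi_0|^2,
$$

where the last inequality follows from (21). Together with (21) and (22), this gives

$$
\sum_{k=0}^\infty|\tilde\xi_k|^2\le C_h|\tilde\xi_0|^2, \tag{24}
$$

and we may take $C_h>1$.

*Step 3: exponential decay.* We use an argument of Datko type [2]. Let $\Sigma_n:=\sum_{k\ge n}|\tilde\xi_k|^2$. The loop is time-invariant, so (24) gives

$$
\Sigma_n\le C_h|\tilde\xi_n|^2=C_h(\Sigma_n-\Sigma_{n+1}).
$$

Hence $|\tilde\xi_n|^2\le\Sigma_n\le C_h(1-1/C_h)^n|\tilde\xi_0|^2$. The intersample bound follows from (21), and the last two claims from Lemma 3. $\square$

**Remark 4.** The two propositions come down to one sign. With the standard integrator and $\alpha=0$, the held voltage contributes the positive term $\Gamma\zeta_2^2$ to (20), which can pay for the losses in $R_s+k_p$ whatever their size. With the rotated integrator, the corresponding term is $-\frac L2|\Delta_k|^2$ in Lemma 4. It is dissipative, and in (23) it also absorbs the delay in the proportional action.

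## 7 Conclusions and Future Research

For non-salient motors with fixed gains and delay, the global stability proved in [10] is lost in the standard digital implementation at all small sampling periods, for every rational angle advance. Integrating the current error in the frame of the last applied voltage recovers it at small sampling periods, with exponential convergence and the same gain condition.

Several questions remain open.

- Both proofs use $L_d=L_q$. With saliency the torque is quadratic in the currents, which changes the large-amplitude limit and invalidates the bounds (13).
- The gains are fixed while $h\to0$. Tunings in which $k_p$ grows like $1/h$ are not covered, and we have not estimated $h_0$ or $h^\star$ numerically.
- The reference $i^\star$ is known and the voltage is unlimited. It remains to combine (6) with a sampled version of the load estimator of [10], and with saturation and anti-windup.

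## References

[1] B.-H. Bae and S.-K. Sul, A compensation method for time delay of full-digital synchronous frame current regulator of PWM AC drives, *IEEE Trans. Industry Applications*, vol. 39, no. 3, pp. 802–810, 2003.

[2] R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, *SIAM J. Mathematical Analysis*, vol. 3, pp. 428–445, 1972.

[3] N. Hemati, Strange attractors in brushless DC motors, *IEEE Trans. Circuits and Systems I*, vol. 41, no. 1, pp. 40–45, 1994.

[4] M. Hinkkanen, H. A. A. Awan, Z. Qu, T. Tuovinen and F. Briz, Current control for synchronous motor drives: Direct discrete-time pole-placement design, *IEEE Trans. Industry Applications*, vol. 52, no. 2, pp. 1530–1541, 2016.

[5] H. Kim, M. W. Degner, J. M. Guerrero, F. Briz and R. D. Lorenz, Discrete-time current regulator design for AC machine drives, *IEEE Trans. Industry Applications*, vol. 46, no. 4, pp. 1425–1435, 2010.

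[6] D. S. Laila, D. Nešić and A. R. Teel, Open- and closed-loop dissipation inequalities under sampling and controller emulation, *European J. Control*, vol. 8, no. 2, pp. 109–125, 2002.

[7] S. Monaco, D. Normand-Cyrot and F. Tiefensee, Sampled-data stabilization; a PBC approach, *IEEE Trans. Automatic Control*, vol. 56, no. 4, pp. 907–912, 2011.

[8] A. Moreschini, W. He, R. Ortega, Y. Lu and T. Li, Globally stable discrete time PID passivity-based control of power converters: Simulation and experimental results, arXiv:2508.18719, 2025.

[9] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[10] R. Ortega, N. Monshizadeh, P. Monshizadeh, D. Bazylev and A. Pyrkin, Permanent magnet synchronous motors are globally asymptotically stabilizable with PI current control, arXiv:1806.01419, 2018.

[11] A. Prévost, V. Léchappé, R. Delpoux and X. Brun, A robust mechanical sensorless control strategy for active rectification of small wind turbines, arXiv:2503.17561, 2025.

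[12] K. A. Robbins, Periodic solutions and bifurcation structure at high R in the Lorenz model, *SIAM J. Applied Mathematics*, vol. 36, no. 3, pp. 457–472, 1979.

[13] Th. Schneider, Arithmetische Untersuchungen elliptischer Integrale, *Mathematische Annalen*, vol. 113, pp. 1–13, 1937.

[14] C. M. Verrelli and P. Tomei, Global stability for the inner and outer PI control actions in non-salient-pole PMSMs, *Automatica*, vol. 117, 108988, 2020.
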